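# The cost of anchoring in extragradient methods for pseudomonotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wairojjana, Muangchoo and Pakkaranang make the subgradient extragradient method converge strongly to the minimum-norm solution by pulling its iterates towards the origin with weights $\delta_n$. We ask how much speed this anchoring costs on problems that the unanchored method solves linearly.

Let the operator be $L$-Lipschitz, and let the steps be bounded away from zero and at most $\tau/L$, where $\tau\le 1/2$. Suppose that the unanchored method converges linearly to a unique solution, uniformly on bounded sets, with condition number $\kappa$. For monotone operators, the weights $1/(n+2)$ give the error $O(n^{-1}\log^2 n)$. For pseudomonotone operators, the best exponent of $1/n$ that nonincreasing weights can guarantee has order $1/\kappa$ for large $\kappa$. For unconstrained problems this exponent tends to $2/(1+\kappa)$ as $\tau\to0$, and intermittent weights remove the loss.

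Without uniformity no rate survives. Consider any deterministic method that uses local information and converges to the minimum-norm minimizer of every solvable smooth convex problem in the plane. We show that it is arbitrarily slow, along a subsequence, on a problem with a unique solution that the unanchored method solves linearly from every starting point.

Keywords: Variational Inequalities, Subgradient Extragradient Method, Anchoring, Minimum-Norm Solution, Pseudomonotone Mapping, Lower Bounds

2020 MSC: 65K15, 65Y20, 47H05, 47J25, 90C25

## 1 Introduction

Let $\mathcal A$ be a nonempty closed convex subset of a real Hilbert space $\mathcal E$, and let $\mathcal T:\mathcal E\to\mathcal E$. We consider the *variational inequality problem*

$$\text{find }\omega^*\in\mathcal A\text{ such that }\langle \mathcal T\omega^*,y-\omega^*\rangle\ge0\quad\forall y\in\mathcal A,\tag{VIP}$$

under the following conditions:

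($\mathcal T1$) the solution set $\Phi$ is nonempty;

($\mathcal T2$) $\mathcal T$ is pseudomonotone: $\langle\mathcal Tx,y-x\rangle\ge0$ implies $\langle\mathcal Ty,y-x\rangle\ge0$ for all $x,y\in\mathcal E$;

($\mathcal T3$) $\mathcal T$ is $L$-Lipschitz on $\mathcal E$;

($\mathcal T4$) $\mathcal T$ is sequentially weakly continuous.

Censor, Gibali and Reich [5] replaced the second projection in Korpelevich's method [9] by a projection onto a half-space. One step of their method is

$$\begin{cases}y=P_{\mathcal A}(w-\zeta\mathcal Tw),\\ \mathcal H=\{z:\langle w-\zeta\mathcal Tw-y,z-y\rangle\le0\},\\ S_\zeta w=P_{\mathcal H}(w-\zeta\mathcal Ty).\end{cases}\tag{1.1}$$

We call the iteration

$$x_{k+1}=S_{\zeta_k}x_k\tag{1.2}$$

the *unanchored method*. Its general guarantee is weak convergence. Wairojjana, Muangchoo and Pakkaranang [15] combine (1.1) with inertia, a non-monotone step size of the type used by Liu and Yang [10], and a Halpern anchor [7] at the origin. Their main result [15, Theorem 3.3] is strong convergence to $P_\Phi(0)$, with no rate. Since extragradient methods often converge linearly [14], we ask:

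> *If the unanchored method converges linearly, what rate can be added to that theorem?*

Fix $\tau\in(0,1/2]$. For $\kappa>1$, we express uniform linear convergence as follows.

($U_\kappa$) There is $\omega^*\in\Phi$ such that for every $R>0$ there is $C_R$ with

$$\|x_k-\omega^*\|\le C_R\exp\Big(-\frac L\kappa\sum_{i<k}\zeta_i\Big)\qquad(k\ge0)$$

for every orbit of (1.2) with $\|x_0-\omega^*\|\le R$ and all $\zeta_i\in(0,\tau/L]$.

Solutions are fixed points of $S_\zeta$, so ($U_\kappa$) forces $\Phi=\{\omega^*\}$. The number $\kappa$ acts as a condition number: with step $\tau/L$, the unanchored method reaches accuracy $\varepsilon$ in $(\kappa/\tau)\log(1/\varepsilon)+O(1)$ iterations.

We give four answers. The first three concern the algorithm of [15] under ($U_\kappa$), with steps bounded away from zero and at most $\tau/L$. Put

$$a=\frac{1+\tau}{1-\tau-\tau^2},\qquad b=\frac{1-\tau}{1+\tau}.$$

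Both numbers tend to $1$ as $\tau\to0$.

1. If $b\kappa>1$, no nonincreasing weights guarantee the error $O(n^{-\gamma})$ with $\gamma>2/(1+b\kappa)$, even on the real line (Theorem 3.2).
2. Weights $\delta_n=O(1/n)$ achieve $\gamma=2/(1+a\kappa)$ if $\mathcal A=\mathcal E$, and $\gamma=1/(1+9\kappa)$ for every $\mathcal A$. For monotone operators they give $O(n^{-1}\log^2n)$ (Theorem 3.3).
3. If $\mathcal A=\mathcal E$, intermittent weights give $O(n^{-1}\log^2 n)$ for pseudomonotone operators too (Theorem 3.4).
4. If the constant in the linear estimate may depend on the orbit, then no deterministic local method that always converges to $P_\Phi(0)$ has any guaranteed rate. This holds already for smooth convex minimization in $\mathbb R^2$ with a unique minimizer (Theorem 3.5).

The closest earlier work is of two kinds. For monotone equations, anchoring improves the worst-case residual to $O(1/n)$ [16, 4, 6], and Halpern-type iterations have explicit rates under Hölder error bounds [1]. These analyses rely on monotonicity or nonexpansiveness. It is known that adding a Tikhonov term can destroy pseudomonotonicity [13], and our first two results measure what this costs. On the negative side, convergence in norm can be arbitrarily slow [2], and the distance to a solution has no worst-case rate over general nonexpansive problems [12]. Those results do not require the hard problem to be easy for the basic method, whereas Theorem 3.5 requires it to be easy from every starting point.

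We use the resisting oracle of Nemirovsky and Yudin [11] and the standard comparison of perturbed and unperturbed orbits from stability theory [8]. Other planar convex counterexamples built on nested scales appear in [3].

Section 2 contains two basic estimates. Section 3 states the algorithm and proves the four results. Section 4 evaluates the bounds on an example.

## 2 Preliminaries

Replacing $(\mathcal T,\zeta)$ by $(\mathcal T/L,L\zeta)$ does not change (1.1), so $L$ may be normalized in proofs. The first lemma is essentially from [5].

**Lemma 2.1.** Assume ($\mathcal T3$). Let $y$ and $u=S_\zeta w$ be as in (1.1). For every $z\in\mathcal A$,

$$\|u-z\|^2\le\|w-z\|^2-(1-\zeta^2L^2)\|w-y\|^2-2\zeta\langle\mathcal Ty,y-z\rangle.\tag{2.1}$$

If ($\mathcal T2$) holds and $z\in\Phi$, the last term may be dropped.

**Proof.** Since $z\in\mathcal H$, the projection inequality gives

$$\|u-z\|^2\le\|w-z\|^2-\|w-y\|^2-\|u-y\|^2+2\langle w-\zeta\mathcal Ty-y,u-y\rangle-2\zeta\langle\mathcal Ty,y-z\rangle.$$

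Since $u\in\mathcal H$, the fourth term on the right is at most

$$2\zeta\langle\mathcal Tw-\mathcal Ty,u-y\rangle\le\zeta^2L^2\|w-y\|^2+\|u-y\|^2.$$

For $z\in\Phi$, condition ($\mathcal T2$) gives $\langle\mathcal Ty,y-z\rangle\ge0$. □

**Lemma 2.2.** Let $\mathcal A=\mathcal E$, let $\mathcal T$ be $1$-Lipschitz, and let $0<\zeta\le\tau$. Then $S_\zeta$ is a bijection, and both $S_\zeta$ and $S_\zeta^{-1}$ are $e^{a\zeta}$-Lipschitz. If $\mathcal E=\mathbb R$, then $S_\zeta$ is increasing.

**Proof.** The map $I-S_\zeta=\zeta\mathcal T\circ(I-\zeta\mathcal T)$ has Lipschitz constant at most $q=\zeta(1+\tau)\le3/4$. The contraction principle gives bijectivity. The bounds follow from $1+q\le(1-q)^{-1}\le e^{q/(1-q)}\le e^{a\zeta}$, and monotonicity on $\mathbb R$ follows from $q<1$. □

## 3 Main Results

We recall the algorithm of [15]. As in the proofs there, the step used at iteration $n$ is $\zeta_n$. We study infinite runs and omit the test for an exact solution.

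**Algorithm 1**

**Step 0:** Take starting points $u_{-1},u_0$, and parameters $\alpha,\zeta_0>0$, $\mu\in(0,1)$ and $\varphi_n\ge0$ with $P=\sum_{n\ge0}\varphi_n<\infty$. Take *admissible weights*, that is, $\delta_n\in(0,1)$ with $\delta_n\to0$ and $\sum\delta_n=\infty$. Take positive numbers $\epsilon_n=o(\delta_n)$.

**Step 1:** Choose $\alpha_n\in[0,\alpha]$ with $\alpha_n\|u_n-u_{n-1}\|\le\epsilon_n$, and put

$$w_n=(1-\delta_n)[u_n+\alpha_n(u_n-u_{n-1})].$$

**Step 2:** Put $y_n=P_{\mathcal A}(w_n-\zeta_n\mathcal Tw_n)$ and $u_{n+1}=S_{\zeta_n}w_n$.

**Step 3:** Put

$$\zeta_{n+1}=\min\Big\{\zeta_n+\varphi_n,\ \frac{\mu(\|w_n-y_n\|^2+\|u_{n+1}-y_n\|^2)}{2\langle\mathcal Tw_n-\mathcal Ty_n,u_{n+1}-y_n\rangle}\Big\},$$

omitting the fraction if its denominator is not positive. Increase $n$ and return to Step 1.

Through Theorem 3.4, a *run* means a run of Algorithm 1 with

$$0<\inf_n\zeta_n\le\sup_n\zeta_n\le\tau/L.\tag{3.1}$$

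We use nothing else about Step 3. The fraction there is at least $\mu/L$, so $\min\{\zeta_0,\mu/L\}\le\zeta_n\le\zeta_0+P$. Hence (3.1) holds whenever $L\le\tau/(\zeta_0+P)$. Our examples exist for every $L>0$, so no fixed choice of step size parameters avoids them.

Lemma 2.1 gives, for $\omega^*\in\Phi$,

$$\|u_{n+1}-\omega^*\|\le(1-\delta_n)\|u_n-\omega^*\|+\delta_n(\|\omega^*\|+\epsilon_n/\delta_n).$$

Thus every run is bounded, and for some $M$,

$$\|w_n-u_n\|\le M\delta_n,\qquad\|u_{n+1}-\omega^*\|^2\le\|w_n-\omega^*\|^2-\tfrac34\|w_n-y_n\|^2.\tag{3.2}$$

Our first examples contain *bottlenecks*, where $\mathcal T$ is very small but not zero. The unanchored method passes a bottleneck of size $m$ in $O(\log(1/m))$ steps. Algorithm 1 must wait there until $\delta_n$ has fallen to the order of $m$.

**Lemma 3.1.** Let $\gamma\in(0,1)$, $\lambda\ge2$, $0<r_1\le1/4$, $0<r_{j+1}\le r_j^\lambda$ and $m_j=r_j^{1/\gamma}$. On $\mathcal A=\mathcal E=\mathbb R$, define

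$$\mathcal Tu=g(u+1),\qquad g(x)=\min\Big\{x,\ \inf_j\big(m_j+|x-r_j|\big)\Big\}.$$

(i) Conditions ($\mathcal T1$)–($\mathcal T4$) hold with $L=1$ and $\omega^*=-1$. Condition ($U_\kappa$) holds if

$$b\kappa\ge K:=1+\frac{2\lambda}{\lambda-1}\Big(\frac1\gamma-1\Big).$$

(ii) Every run satisfies $u_{n+1}-\omega^*\ge3\delta_n/16$ for all large $n$.

(iii) For every run with nonincreasing weights, there are $n_1,j_1$ such that $u_n-\omega^*\ge r_j$ whenever $n\ge n_1$, $j\ge j_1$ and $\delta_n\ge6m_j$.

**Proof.** We use the coordinate $x=u+1$ throughout.

(i) The function $g$ is $1$-Lipschitz and has the sign of $x$. This gives ($\mathcal T1$)–($\mathcal T4$). For $x\le0$ we have $S_\zeta x=(1-\zeta+\zeta^2)x$, which gives the estimate in ($U_\kappa$) because $1-\tau\ge b\ge1/\kappa$. For $x>0$, the Lipschitz property gives

$$\zeta(1-\zeta)g(x)\le x-S_\zeta x\le\tfrac34g(x)\le\tfrac34x.\tag{3.3}$$

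Let $\Theta(x)=\int_x^1ds/g(s)$. Since $g(x-s)\le g(x)+s$ for $s\ge0$,

$$\Theta(S_\zeta x)-\Theta(x)\ge\log\big(1+\zeta(1-\zeta)\big)\ge b\zeta.\tag{3.4}$$

For $s>0$, put $g_j(s)=\big((m_j+|s-r_j|)^{-1}-s^{-1}\big)_+$. Then $1/g(s)\le1/s+\sum_jg_j(s)$. Direct integration gives

$$\int_0^\infty g_j\le2\log\frac{r_j}{m_j},\qquad\int_x^\infty g_j\le\frac{2r_j}x\quad(x\ge2r_j).\tag{3.5}$$

Let $0<x\le1$. The indices with $2r_j\le x$ contribute at most $2$ to $\Theta(x)$, because $r_{j+1}\le r_j/4$. The other indices satisfy

$$\sum_{2r_j>x}\log\frac1{r_j}\le\frac\lambda{\lambda-1}\log\frac2x.$$

Since $\log(r_j/m_j)=(1/\gamma-1)\log(1/r_j)$, we obtain $\Theta(x)\le K\log(2/x)+2$. As $\Theta<0$ on $(1,\infty)$, it follows that $\Theta(x)\le K\log(2R/x)+2$ on $(0,R]$ for each $R\ge1$. By (3.4), an unanchored orbit starting in $(0,R]$ therefore satisfies

$$x_k\le2R\exp\Big(\frac1K\Big[2-\Theta(R)-b\sum_{i<k}\zeta_i\Big]\Big).$$

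This proves ($U_\kappa$).

(ii) Write $\bar u_n=u_n+1$ and $\bar w_n=w_n+1$. For large $n$ we have $\epsilon_n\le\delta_n/4$, and hence

$$\bar w_n\ge(1-\delta_n)\bar u_n+\tfrac34\delta_n.\tag{3.6}$$

If $\bar u_n\le0$, then either $\bar u_{n+1}>0$ or $\bar u_{n+1}\ge\bar u_n+\frac34\delta_n$. Since $\sum\delta_n=\infty$, there is $n_1$ such that $\bar u_{n_1}>0$ and (3.6) holds for all $n\ge n_1$. From then on, (3.3) and (3.6) give $\bar u_{n+1}\ge\bar w_n/4\ge3\delta_n/16$.

(iii) Choose $j_1$ with $r_{j_1}\le\bar u_{n_1}$. Suppose that $n\ge n_1$, $\bar u_n\ge r_j$ and $\delta_n\ge6m_j$. Then $\bar w_n\ge r_j+\delta_n/2$. Since $S_{\zeta_n}$ is increasing, (3.3) yields

$$\bar u_{n+1}\ge r_j+\frac{\delta_n}2-\frac34\Big(m_j+\frac{\delta_n}2\Big)\ge r_j.\tag{3.7}$$

The weights are nonincreasing, so induction from $n_1$ proves the claim. □

**Theorem 3.2.** Let $L>0$ and $b\kappa>1$. Consider problems with $\mathcal A=\mathcal E=\mathbb R$ that satisfy ($\mathcal T1$)–($\mathcal T4$) and ($U_\kappa$).

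(i) For all nonincreasing admissible weights and every $\gamma>2/(1+b\kappa)$, there is such a problem on which every run with these weights satisfies

$$\limsup_{n\to\infty}n^\gamma|u_n-\omega^*|=\infty.$$

(ii) There is one such problem on which every run with nonincreasing weights satisfies

$$|u_n-\omega^*|\ge(\delta_n/6)^{8/(3+b\kappa)}\quad\text{for all large }n.$$

**Proof.** Normalize $L=1$.

(i) Choose $\gamma'$ with $2/(1+b\kappa)<\gamma'<\min\{\gamma,1\}$. For large $\lambda$, the constant $K$ of Lemma 3.1 with exponent $\gamma'$ is less than $b\kappa$.

Since $\sum\delta_n=\infty$, infinitely many $n$ satisfy $\delta_n\ge1/(n\log^2n)$. Select a sequence $N_j$ of these indices so sparse that $r_j=(\delta_{N_j}/6)^{\gamma'}$ meets the hypotheses of the lemma. For large $j$, part (iii) gives

$$|u_{N_j}-\omega^*|\ge(6N_j\log^2N_j)^{-\gamma'}.$$

As $\gamma'<\gamma$, this proves (i).

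(ii) Apply the lemma with $\lambda=2$, $r_{j+1}=r_j^2$ and $\gamma=4/(3+b\kappa)$. Then $K=b\kappa$. For large $n$, choose $j$ with $6m_{j+1}\le\delta_n<6m_j$. Then

$$|u_n-\omega^*|\ge r_{j+1}=m_j^{2\gamma}\ge(\delta_n/6)^{2\gamma}.\qquad\square$$

For $\delta_n=1/(n+2)$, one of the choices made in [15], bringing the error permanently below a small $\varepsilon$ thus takes at least $\frac16\varepsilon^{-(3+b\kappa)/8}-2$ iterations. This count is exponential in $\kappa$, while that of the unanchored method is linear in $\kappa$. We next prove the corresponding upper bounds.

**Theorem 3.3.** Assume ($\mathcal T1$)–($\mathcal T3$) and ($U_\kappa$). For every run with $\delta_n=O(1/n)$, the error $e_n=\|u_n-\omega^*\|$ satisfies:

(i) $e_n=O(n^{-2/(1+a\kappa)})$ if $\mathcal A=\mathcal E$;

(ii) $e_n=O(n^{-1/(1+9\kappa)})$ for every $\mathcal A$;

(iii) $e_n=O(n^{-1}\log^2n)$ for every $\mathcal A$, if $\mathcal T$ is monotone.

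**Proof.** Normalize $L=1$. Constants may depend on the problem and the run, but not on $n$.

(i) Put $\gamma=2/(1+a\kappa)<1$ and $Z_i=\sum_{l<i}\zeta_l$. For large $n$, choose $m<p<n$ with

$$Z_n-Z_p=\frac{1-\gamma}a\log n+O(1),\qquad Z_p-Z_m=\frac1a\log n+O(1).$$

By (3.1), $n-m=O(\log n)$. By Lemma 2.2, there is an unanchored orbit $x_m,\dots,x_n$ with steps $\zeta_m,\dots,\zeta_{n-1}$ and $x_p=u_p$. Put $d_i=\|x_i-u_i\|$. By (3.2) and Lemma 2.2,

$$d_{i+1}\le e^{a\zeta_i}(d_i+C/n),\qquad d_i\le e^{a\zeta_i}d_{i+1}+C/n.$$

Starting from $d_p=0$ and summing geometric series in both directions, we get $d_i=O(n^{-1}e^{a|Z_i-Z_p|})$. Thus $d_m=O(1)$ and $d_n=O(n^{-\gamma})$. In particular, $x_m$ lies in a ball independent of $n$. Condition ($U_\kappa$) now gives

$$\|x_n-\omega^*\|=O(n^{-(2-\gamma)/(a\kappa)})=O(n^{-\gamma}),$$

and (i) follows.

(ii) and (iii). Fix $n$ and put

$$z=y_n,\qquad D_n=\|w_n-y_n\|,\qquad v=\frac{w_n-y_n}{\zeta_n}-\mathcal Tw_n+\mathcal Ty_n.$$

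Then $\|v\|=O(D_n)$, and $\langle\mathcal Tz-v,y-z\rangle\ge0$ for all $y\in\mathcal A$. The latter means that $z=P_{\mathcal A}(z-\tau\mathcal Tz+\tau v)$.

Run (1.2) from $x_0=z$ with the constant step $\tau$, and let $\tilde y_k$ be the intermediate points. With $s_k=\|x_k-z\|$,

$$\|\tilde y_k-z\|\le\tfrac32s_k+\tfrac12\|v\|.$$

If $\mathcal T$ is monotone, then $\langle\mathcal T\tilde y_k,\tilde y_k-z\rangle\ge-\|v\|\|\tilde y_k-z\|$. Inequality (2.1) gives $s_{k+1}\le s_k+\|v\|$, so $s_k\le k\|v\|$.

In general, the Lipschitz property gives the same lower bound with the additional term $-\|\tilde y_k-z\|^2$. Then (2.1) gives

$$s_{k+1}^2+\|v\|^2\le(1+9\tau)(s_k^2+\|v\|^2),$$

so $s_k\le e^{9\tau k/2}\|v\|$.

The points $y_n$ are bounded, so ($U_\kappa$) yields $\|z-\omega^*\|\le s_k+Ce^{-\tau k/\kappa}$ for every $k$. Choose $k=\lceil(\gamma\kappa/\tau)\log n\rceil$, where $\gamma=1/(1+9\kappa)$ in case (ii) and $\gamma=1$ in case (iii). With $q_n=n^{(1-\gamma)/2}$ and $q_n=\log n$, respectively, we obtain

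$$W_n:=\|w_n-\omega^*\|\le C(q_nD_n+q_n^2/n).$$

If $W_n\ge2Cq_n^2/n$, then $D_n\ge W_n/(2Cq_n)$, and (3.2) gives $e_{n+1}\le(1-c/q_n^2)W_n$ for a fixed $c>0$. Otherwise $e_{n+1}\le W_n\le(1-c/q_n^2)W_n+2cC/n$. Since $W_n\le e_n+O(1/n)$, both cases give

$$e_{n+1}\le(1-c/q_n^2)e_n+C'/n.$$

The sequence $q_n$ is increasing. Iterating from $\lceil n/2\rceil$ to $n$ yields

$$e_n=O\big(e^{-cn/(3q_n^2)}+q_n^2/n\big)=O(q_n^2/n).\qquad\square$$

The convergence theorem of [15] does not require the weights to decrease. This freedom lets the iterates pass the bottlenecks.

**Theorem 3.4.** For each of the following two estimates, there are admissible weights, independent of the problem and of $\kappa$, for which it holds on every run whenever $\mathcal A=\mathcal E$ and ($\mathcal T1$)–($\mathcal T3$) and ($U_\kappa$) hold:

(i) $\|u_n-\omega^*\|=O(n^{-1}\log^2n)$;

(ii) $\|u_{2^j}-\omega^*\|=O(e^{-c2^j})$ for some $c>0$.

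**Proof.** Normalize $L=1$. For (i), put

$$n_1=3,\qquad n_{j+1}=n_j+\lceil\log^2n_j\rceil,\qquad\delta_{n_j}=\frac{\log^2n_j}{n_j}.$$

Then $\delta_{n_j}\ge\frac12\sum_{n_j\le n<n_{j+1}}1/n$. For (ii), put $n_j=2^j$ and $\delta_{n_j}=1/(j+1)$ for $j\ge1$. In both cases let $\delta_n=e^{-n^2-1}$ at all other indices. These weights are admissible, and $n_{j+1}\le2n_j$.

Compare the run with the unanchored orbit that starts from $w_{n_j}$ at time $n_j$ and uses the same steps. By (3.2) and Lemma 2.2, their distance at time $n_{j+1}$ is $O(n_je^{a\tau n_j-n_j^2})$. Hence ($U_\kappa$) gives, for some $c'>0$,

$$\|u_{n_{j+1}}-\omega^*\|=O\big(e^{-c'(n_{j+1}-n_j)}\big).$$

This proves (ii). For $n_j\le n\le n_{j+1}$, (3.2) also gives

$$\|u_n-\omega^*\|\le\|u_{n_j}-\omega^*\|+M\sum_{n_j\le i<n}\delta_i,$$

which proves (i). □

The exponent in (i) is optimal. By Lemma 3.1(ii), no admissible weights guarantee summable errors.

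We now drop uniformity and allow much more general algorithms. A *deterministic local method* for a function $f:\mathbb R^2\to\mathbb R$ works as follows. At step $n\ge1$ it chooses a query point from the previous answers. It receives the germ of $f$ there, which determines the value and all existing derivatives. It then outputs a point $u_n$. Its memory and computation are unrestricted. Algorithm 1 with $\mathcal T=\nabla f$, $\mathcal A=\mathbb R^2$ and any fixed rule for its parameters is such a method, with two queries per iteration.

**Theorem 3.5.** Let $L>0$. Suppose that a deterministic local method converges to the minimum-norm minimizer of every convex function on $\mathbb R^2$ that has a minimizer and an $L$-Lipschitz gradient. Let $\rho_n>0$ tend to zero. Then there is such a function $f$, with a unique minimizer $\omega^*$, for which the following hold.

(i) The outputs satisfy $\limsup_{n\to\infty}\|u_n-\omega^*\|/\rho_n=\infty$.

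(ii) Let $\mathcal T=\nabla f$ and $\mathcal A=\mathbb R^2$. For every $x_0\in\mathbb R^2$ and all steps with $0<\inf\zeta_i\le\sup\zeta_i\le1/L$, the orbit of (1.2) satisfies

$$\|x_k-\omega^*\|\le C\exp\Big(-\frac L{60}\sum_{i<k}\zeta_i\Big),$$

where $C$ depends on the orbit.

**Proof.** Normalize $L=30$. We construct a function whose gradient is $3$-Lipschitz. Below, $\beta\in(0,1/4)$ is a sufficiently small absolute constant, and the constants in $O(\cdot)$ are absolute and independent of $\beta$.

At each of infinitely many scales, we present a vertical segment of minimizers and wait until the method approaches its upper end. We then place the minimizer below its lower end. Between these scales, a twist steers unanchored orbits away from the segments.

**Step 1: Three fixed ingredients.**

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Choose $\Lambda\ge1$ so that $\eta(s)=\chi(s/\Lambda)$ satisfies $|\eta''|\le1/8$. Taylor's formula for the nonnegative function $1-\eta$ gives $(\eta')^2\le(1-\eta)/4$.

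Let $N$ be the $C^{1,1}$ function that vanishes for $t\le0$ and satisfies

$$N''=1\text{ on }(0,1),\qquad N''=-\tfrac12\text{ on }(1,3+\sqrt3),\qquad N''=\tfrac12\text{ on }(3+\sqrt3,3+2\sqrt3),$$

with $N''=0$ elsewhere. Integration shows that $N$ is supported in $[0,7]$, that $0\le N\le3/2$, and that $|N'|\le1$. The Hessian of $\frac12(s^2+t^2)-\eta(s)N(t)$ is, almost everywhere,

$$\begin{pmatrix}1-\eta''N&-\eta'N'\\-\eta'N'&1-\eta N''\end{pmatrix}.$$

Its diagonal entries lie in $[13/16,19/16]$ and $[1-\eta,3/2]$, and the square of its off-diagonal entry is at most $(1-\eta)/4$. It is therefore positive semidefinite with norm at most $2$. The function $\psi(t)=t^2/2-N(t)$ vanishes on $[0,1]$, and $\psi''\ge1/2$ almost everywhere outside that interval.

Finally, choose a smooth $2\pi$-periodic function $h$ with

$$h'=-1\text{ on }[-0.8,\pi+0.8],\qquad h'=1\text{ on }[\pi+1,\pi+2].$$

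Put $H(x)=\|x\|^2h(\theta)$, where $\theta$ is the polar angle of $x$. Its gradient is Lipschitz and positively homogeneous of degree one.

**Step 2: The construction.**

Start from $\frac12\|x-p_1\|^2$, where $p_1=(0,-1)$. We add compactly supported functions, and answer each query with the function current at that time. The current minimizers will always lie on a vertical line containing no answered query. We may therefore impose the following rule.

(R) Each addition is supported in a closed vertical strip around that line. The strip contains no answered query and lies inside the preceding strip.

By (R), every answer remains valid for all later functions and for their limit.

Stage $k$ starts with a convex function that equals $\frac12\|x-p_k\|^2$ plus a constant near $p_k$.

*Opening.* Choose a closed disc $B_k$ with centre $p_k$ and radius $R_k\le1/2$ on which this formula holds. Take it small enough for (R) and, if $k>1$, inside $B'_{k-1}$. Let $B_k'$ be the concentric disc of radius $\beta^2e^{-k-2}R_k$. Add the *twist*

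$$\beta\,\chi_k\Big(\log\frac{R_k}{\|x-p_k\|}\Big)H(x-p_k).$$

Here $\chi_k:\mathbb R\to[0,1]$ is smooth, supported in $[0,k+2]$ and equal to $1$ on $[1,k+1]$, and its first two derivatives are bounded independently of $k$. The twist has Hessian $O(\beta)$ and vanishes on $B_k'$ and outside $B_k$.

Next use coordinates $x=p_k+\ell_k(s,t)$, with $\ell_k>0$ so small that the rectangle $|s|\le2\Lambda$, $|t|\le7$ lies inside $B'_k$. Measure function values in units of $\ell_k^2$, which preserves Hessians. Add $-\eta(s)N(t)$. By Step 1 the result is convex. On $|s|<1$, $|t|\le2$ it has the form

$$F(s)+\psi(t),\qquad F''\ge\tfrac34,\qquad F(s)=\tfrac12(s-c)^2+\text{const near }c,\tag{3.8}$$

with $c=0$. Its set of minimizers is $\{c\}\times[0,1]$.

The other additions of the stage are called *corrections*. Each uses $\vartheta(s)=\chi((s-c)/\sigma)$ and an amplitude $\nu>0$. Choose $\sigma$ so small that (R) holds, that $[c-2\sigma,c+2\sigma]\subset(-1,1)$, and that the quadratic formula for $F$ holds on this interval. For the $j$-th correction of the whole construction, then choose $\nu$ so small that

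$$\text{its gradient has norm}\le2^{-j}\beta\sigma\quad\text{and its Hessian has norm}\le2^{-j}\beta.\tag{3.9}$$

Confine all later additions to $|s-c|\le\sigma/2$. Outside the band $0\le t\le1$, corrections preserve convexity: on their supports the uncorrected Hessian is at least $I/2$, and their total Hessian has norm at most $\beta$.

*Shifts.* Answer the queries one at a time. If the next query lies on the line $s=c$, first add

$$-\nu(s-c)\vartheta(s)\chi(t/2).$$

This preserves (3.8), with $c$ replaced by $c+\nu$, and so preserves convexity in the band. Neither the new query nor any earlier one lies on the new line.

*Release.* Stop at the first step $n_k$ of the stage at which $k\rho_{n_k}\le\ell_k/2$ and the output has $t\ge1/2$. Add

$$\nu\,\vartheta(s)^2\chi(t/2)\big(t+\tfrac12t_+^2\big).$$

In the band, the resulting Hessian satisfies $f_{ss}\ge3/4$, $f_{tt}=\nu\vartheta^2$ and $|f_{st}|\le4\nu|\vartheta\vartheta'|$ on the support of this correction. Its determinant is at least $\nu\vartheta^2\big(\frac34-16\nu(\vartheta')^2\big)$, which is nonnegative for small $\nu$. So the function is convex.

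Near $(c,-\nu)$ it equals $\frac12(s-c)^2+\frac12(t+\nu)^2$ plus a constant. Let $p_{k+1}$ be this point, and begin the next stage with $B_{k+1}\subset\{-1<t<0\}$.

Every function constructed is convex and has a $3$-Lipschitz gradient. The additions and their gradients form uniformly convergent series, so the limit has both properties.

**Step 3: The method is slow.**

Suppose that some stage never ends. The limit function then has the form $F(s)+\psi(t)$ on $|s|<1$, $|t|\le2$, where $F$ is strongly convex and has an interior minimizer $c_\infty$. By convexity, its set of minimizers is $\{c_\infty\}\times[0,1]$.

This vertical segment lies in $B_1$, below the horizontal axis of the original coordinates. Its point of minimum norm is therefore its upper end. By hypothesis the outputs converge to that end, so the release condition is eventually met, a contradiction.

Thus all stages end. Let $f$ be the limit function, and let $\omega^*$ be the common point of the discs $B_k$. Then $\nabla f(\omega^*)=0$. Outside $B_k$, the function $f$ agrees with a convex function whose only minimizer is $p_k$. Hence $\omega^*$ is the only minimizer of $f$.

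In the coordinates of stage $k$, the point $\omega^*$ has $t<0$ and $u_{n_k}$ has $t\ge1/2$. Therefore

$$\|u_{n_k}-\omega^*\|\ge\ell_k/2\ge k\rho_{n_k},$$

which proves (i).

**Step 4: Estimates for the unanchored method.**

Move the origin to $\omega^*$ and write $\nabla f(x)=x+E(x)$. Consider an orbit with $x_0\ne0$ and $\zeta_i\le1/30$, and put $y_i=x_i-\zeta_i\nabla f(x_i)$. Then

$$x_{i+1}=(1-\zeta_i+\zeta_i^2)x_i+\zeta_i^2E(x_i)-\zeta_iE(y_i).\tag{3.10}$$

By Lemma 2.1, the norms $\|x_i\|$ are nonincreasing and $\nabla f(x_i)\to0$. Compactness and uniqueness give $x_i\to0$.

Both $y_i$ and $x_{i+1}$ lie within $3.3\zeta_i\|x_i\|$ of $x_i$. Hence no iterate is zero, and the polar angles of $y_i$ and $x_{i+1}$ differ from the angle $\theta_i$ of $x_i$ by less than $0.2$. Angles are read modulo $2\pi$.

Call the steps with $2\le\log(R_k/\|x_i\|)\le k$ the $k$-th *passage*, and the steps between two consecutive passages a *gap*. Call step $i$ *low* if $\theta_i\in[\pi+0.2,2\pi-0.2]$. We establish three facts.

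*(a) Each low step satisfies $\|x_{i+1}\|\le e^{-\zeta_i/2}\|x_i\|$.*

At a low step, $x_i$ and $y_i$ lie in the closed lower half-plane $\Pi$. The terms $-\eta N$ vanish on $\Pi$, and the twists have disjoint supports. Together with (3.9), this shows that $E$ is $O(\beta)$-Lipschitz on $\Pi$. Since $E(0)=0$, (3.10) proves (a).

*(b) The absolute changes of angle at the low steps of one gap sum to at most $0.1$.*

By (3.10), the change at a low step is

$$O\big(\zeta_i(\|E(x_i)\|+\|E(y_i)\|)/\|x_i\|\big).$$

By (a) and the monotonicity of the norms, the sum of $\zeta_i$ over the low steps with $\log\|x_i\|$ in any interval of length one is at most $3$.

On $\Pi$, the vector $E(x)$ is the sum of $\nabla G(x)-\nabla G(0)$ over all twists and corrections $G$. Within a gap, twists contribute only while $\log\|x_i\|$ is within $4$ of an end of its range. Their total contribution to the angle is $O(\beta)$.

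Suppose that the $j$-th correction belongs to stage $k$ and has parameter $\sigma$, and put $\sigma'=\ell_k\sigma$. Its gradient is constant on $\Pi\cap\{\|x\|\le\sigma'/2\}$, and has norm at most $2^{-j}\beta\sigma'$ everywhere. Its total contribution is therefore at most

$$O(2^{-j}\beta)\sum_{i\text{ low},\ \|x_i\|\ge\sigma'/3}\frac{\zeta_i\sigma'}{\|x_i\|}=O(2^{-j}\beta).$$

Summing over $j$ and taking $\beta$ small proves (b).

*(c) Put $V=[\pi+0.6,\pi+1.2]$ and $W=[-0.8,\pi+2]$. During a passage, every interval $J$ with $V\subset J\subset W$ is invariant for the angle. Every sufficiently late passage that starts in $W$ ends in $V$.*

During the $k$-th passage, $E(x)=-p_k+\beta\nabla H(x-p_k)$ at both $x_i$ and $y_i$, and $\|p_k\|\le\beta^2\|x_i\|$. Also $y_i=(1-\zeta_i)x_i+O(\beta\|x_i\|)$. By (3.10) and the homogeneity of $\nabla H$,

$$x_{i+1}=(1-\zeta_i+\zeta_i^2)x_i-\beta\zeta_i(1-2\zeta_i)\nabla H(x_i)+O(\beta^2\zeta_i\|x_i\|).$$

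Consequently

$$\theta_{i+1}-\theta_i=-\beta\zeta_i\frac{1-2\zeta_i}{1-\zeta_i+\zeta_i^2}h'(\theta_i)+O(\beta^2\zeta_i).$$

The angle thus increases by at least $\beta\zeta_i/2$ on $[-0.8,\pi+0.8]$, and decreases by at least $\beta\zeta_i/2$ on $[\pi+1,\pi+2]$. Each change is smaller than $0.2$, which proves invariance. A step lowers $\log\|x_i\|$ by $O(\zeta_i)$, so the sum of $\zeta_i$ over the $k$-th passage tends to infinity with $k$. This proves the second assertion.

**Step 5: All but finitely many steps are low.**

Suppose that a sufficiently late step is not low, so that its angle lies in $(-0.2,\pi+0.2)$. We claim that the next passage starts in $W$.

If the gap preceding that passage contains a step that is not low, the last such step ends with angle in $(-0.4,\pi+0.4)$. By (b), the angle is still in $W$ when the gap ends. Otherwise the given step belongs to the preceding passage. By (c), that passage ends with angle in $[-0.2,\pi+1.2]$, and (b) again proves the claim.

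By (c), the next passage ends in $V$. By (b), the angle stays in $[\pi+0.5,\pi+1.3]$ throughout the following gap. By (c), it stays there during the following passage, which again ends in $V$. Induction shows that all subsequent steps are low.

Hence only finitely many steps are not low. Fact (a) now gives $\|x_k\|\le C\exp(-\frac12\sum_{i<k}\zeta_i)$, which is (ii) for $L=30$. □

**Remark 3.6.** Two features of Theorem 3.5 cannot be removed. First, convergence to the minimum-norm solution cannot be weakened to convergence to some solution, since the unanchored method has the latter property in $\mathbb R^2$. Second, (ii) cannot be strengthened to ($U_\kappa$). To see this, run Algorithm 1 with $\zeta_0+P\le\tau/L$ and the weights of Theorem 3.4(ii), and output the latest iterate $u_{2^j}$. This method converges to $P_\Phi(0)$ by [15, Theorem 3.3], and it converges linearly under ($U_\kappa$).

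## 4 Numerical Illustrations

The numbers in this section are evaluations of the bounds proved above, not results of simulations.

**Example 4.1.** Consider a single bottleneck on $\mathcal A=\mathbb R$:

$$\mathcal Tu=\min\{u+1,\ m+|u+3/4|\},\qquad0<m<1/4.$$

Here $L=1$ and $\omega^*=-1$. Start both methods at $0$ with step $1/4$. In Algorithm 1, take $\mu=0.8$, $P\le1/4$, $\delta_n=1/(n+2)$ and $\epsilon_n\le\delta_n/4$.

By (3.4) and (3.5), the unanchored method has error at most $10^{-6}$ once

$$k\log\frac{19}{16}\ge\log10^6+2\log\frac1{4m}.$$

By (3.7), Algorithm 1 has error at least $1/4$ as long as $n+1\le1/(6m)$.

Table 1: Guaranteed iteration counts in Example 4.1.

| $m$ | Unanchored method has error $\le10^{-6}$ by iteration | Algorithm 1 still has error $\ge1/4$ at iteration |
|---|---|---|
| $10^{-4}$ | 172 | $1.6\times10^3$ |
| $10^{-8}$ | 279 | $1.6\times10^7$ |
| $10^{-12}$ | 386 | $1.6\times10^{11}$ |

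**Example 4.2.** A bottleneck of size zero occurs in [15, Example 4.3]. On the diagonal of $[1,5]^4$, the operator used there satisfies

$$\mathcal T(t\mathbf 1)=4t(1-t^2)\mathbf 1,\qquad\mathbf 1=(1,1,1,1).$$

It drives the diagonal towards the reported solution $5\cdot\mathbf 1$, but it vanishes at $\mathbf 1$, the feasible point nearest to the anchor. Thus $\mathbf 1$ is a second solution. Since $\langle\mathcal T(5\cdot\mathbf 1),4\cdot\mathbf 1\rangle<0$, the operator is not pseudomonotone on the box, despite the Monte Carlo check reported in [15]. Example 4.1 shows that an operator with a small positive value in place of such a zero can be pseudomonotone and still delay Algorithm 1 for a very long time.
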